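# On the Convergence Rate of Branch-and-Bound for Piecewise Smooth Problems with Independent Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound is examined, in fixed dimension $n$, for a sum of $J$ independent and identically distributed costs, each a minimum of finitely many convex pieces. Under a regularity condition on the curvature of the pieces and the sharpness of the kinks, accuracy $1/J$ is reached with an expected $\tilde O(J^{n/4})$ cells. For quadratic pieces, a randomized variant finds an exact minimizer with high probability in expected time $\tilde O(J+J^{n/4})$. No uniqueness or nondegeneracy is required of the minimizer of the expected cost.

The main application is the generalized Weber problem. With truncated squared distances, the time bound holds for every distribution of users in $\mathbb R^n$, whereas enumeration may visit on the order of $J^n$ regions. Uniformly distributed users show that the exponent $n/4$ is sharp for Edahl's algorithm.

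## 1. Introduction

We consider the problem
$$\min_{x\in S} f(x),\qquad f(x)=\sum_{j=1}^J f_j(x),\qquad f_j(x)=\min_k q_{jk}(x),$$
where $S\subset\mathbb R^n$ is a cube and each *user* $j$ has finitely many convex *pieces* $q_{jk}$. Location problems take this form when a cost is capped, when its rate drops at certain distances, or when a user chooses the nearest of several facilities.

Hansen et al. [8] applied branch-and-bound to location problems with general costs. Edahl [6] asked when such methods can be expected to succeed, and counted the active cells near a smooth nondegenerate minimizer. The count grows without limit for Lipschitz bounds. It stays bounded for gradient bounds and second-order bounds, and he gave a second-order bound for the generalized Weber problem. Piecewise smooth objectives were left aside. The subject was later developed by Du and Kearfott [4], Schöbel and Scholz [12], and Wechsung et al. [13]. For registration problems, whose objectives are minima of smooth functions, Dym and Kovalsky [5] obtained $O(\varepsilon^{-n/2})$ evaluations in general and $O(\log(1/\varepsilon))$ under nondegeneracy.

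The constants in the asymptotic results depend on the instance, so they do not say how the work grows with $J$. Here the kinks may be only about $1/J$ apart, and there are on the order of $J^n$ cells of that size. The exact methods have the same difficulty, since they enumerate the regions on which no user changes pieces. For truncated costs see Drezner et al. [3], Aloise et al. [1], and Liu and Jiang [10]. For several facilities see Inaba et al. [9].

We show that independence of the users reduces the exponent from $n$ to $n/4$. The expected objective may be flat, or may have any number of minimizers. The results are as follows.

* On regular samples (Definition 2), the points within $\sqrt J\,w^{3/2}$ of the optimal value are covered by an expected polylogarithmic number of cubes of side $w$, for every $w\ge1/J$ (Theorem 4).
* On such samples, gradient bounds and second-order bounds reach accuracy $1/J$ with an expected $\tilde O(J^{n/4})$ cells (Theorem 5). With a bounded number of quadratic pieces per user, an exact minimizer is found with high probability in expected time $\tilde O(J+J^{n/4})$ (Theorem 6).
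* For every distribution on $\mathbb R^n$ and every radius $a$, this time bound holds for minimizing $\sum_j\min\{|x-z_j|^2,a^2\}$ (Corollary 8). It is nearly linear for $n\le4$.

We know of no earlier distribution-free bound for the last problem with an exponent below $n$.

The proof changes the distribution slightly so that a nearly optimal point becomes isolated. Arguments of this kind are used for random linear objectives by Beier and Vöcking [2] and Friedlander [7]. Here the change consists of removing a few users whose kinks pass near the point. The running time also uses hierarchical subsampling, an idea taken from Matheny and Phillips [11].

Section 2 describes the algorithm, and Section 3 gives its convergence rate. Section 4 treats location problems, including some with unsquared Euclidean distances. Supporting lemmas are in the Appendix.

## 2. Branch-and-Bound Algorithm

Fix $n$ and a constant $A\ge1$. The side of $S$ lies between $1/A$ and $A$. Each piece is convex on $\mathbb R^n$, and its subgradients on $S$ have Euclidean norm at most $A$. Put
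$$L=\ln J,\qquad f_{\min}=\min_S f,\qquad \operatorname{gap}(x)=f(x)-f_{\min}.$$
The letters $C,c$ denote positive constants that depend only on the fixed parameters, and $J$ is assumed larger than such a constant. The notation $\tilde O$ hides powers of $L$.

### 2.1. Pieces and Switches

**Definition 1:** A piece of a user is *active* at $x$ if it attains that user's minimum at $x$. A point of $S$ is a *switch* of the user if two of its pieces are active there. Let $N(x,r)$ be the number of users with a switch within distance $r$ of $x$.

On a convex set that contains no switch of a user, one piece is active throughout. For each $x$, choose an active piece $q_j^x$ and a subgradient $g_j(x)$ of it at $x$. Define
$$G(x)=\sum_j g_j(x),\qquad P(x,y)=\sum_j\big[q_j^x(y)-q_j^x(x)-g_j(x)\cdot(y-x)\big],$$
$$c_j(x,y)=q_j^x(y)-f_j(y).$$
Then
$$f(y)-f(x)=G(x)\cdot(y-x)+P(x,y)-\sum_j c_j(x,y).\tag{1}$$
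Here $P\ge0$ and $0\le c_j(x,y)\le2A|y-x|$. Also $c_j(x,y)=0$ unless user $j$ has a switch on the segment $[x,y]$. By continuity, $q_j^x$ is active at any switch of user $j$ that is nearest to $x$.

**Definition 2:** Fix an *allowance* $\ell\in\{0,L\}$. An instance is *regular* if the following hold at every $x$ with $\operatorname{gap}(x)\le J/A$. Here $B$ is the ball of radius $1/A$ about $x$.

(a) $B\subseteq S$.

(b) For $y\in B$,
$$\frac JA|y-x|^2\le P(x,y)\le AJ|y-x|^2+A\ell|y-x|.$$

(c) If two pieces of a user are active at $z\in B$, then both have $A$-Lipschitz gradients on $B$, and their gradients at $z$ differ by at least $1/A$.

Condition (a) says that the problem is essentially unconstrained. Condition (b) concerns the objective with each user held to one piece. It does not make $f$ convex, since the switches may cancel all of this curvature. The allowance $\ell=L$ accommodates the singularity of the Euclidean distance at a user's location.

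### 2.2. Lower-Bounding Functions

A *cell* is a closed cube obtained from $S$ by repeated division into $2^n$ equal cubes. For a cell $R$, let $y_R$ be its center and $\delta$ its side. Let $H(R)$ be the set of users with a switch in $R$, and put $s(R)=|H(R)|$.

**Definition 3:** Fix a constant $Q$. A function $F$ on cells is an *admissible lower-bounding function* for an instance if $F(R)\le\min_R f$ and
$$f(y_R)-F(R)\le Q\big(\delta|G(y_R)|+\delta s(R)+J\delta^2+\ell\delta\big).$$

By (1), one such function, for a suitable $Q$, is
$$F(R)=f(y_R)-\tfrac12\sqrt n\,\delta\,\big(|G(y_R)|+2As(R)\big).\tag{2}$$
This is a gradient bound in the sense of [6], with a correction for the switches. It follows that any lower bound within $C(\delta s(R)+J\delta^2+\ell\delta)$ of $\min_R f$ is also admissible.

### 2.3. Algorithm

As in [6], all surviving cells are divided at once.

**Step 1** Begin with the single cell $S$.

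**Step 2** Compute $F(R)$ and $f(y_R)$ for each current cell. Let $f^*$ be the least function value found so far. Delete the cells with $F(R)\ge f^*$. The others are the *active cells*.

**Step 3** If $\delta\le1/(JL^2)$, or no cell is active, stop. Otherwise divide each active cell into $2^n$ cells and go to Step 2.

There are $O(L)$ iterations. On any instance, $O((JL^2)^n)$ cells are examined.

## 3. Convergence Rate

In this section the users $\theta_1,\dots,\theta_J$ are independent with a common distribution $\mu$. We write
$$\mathbb E_{\rm reg}X=\mathbb E\big[X\cdot\mathbf 1\{\text{the instance is regular}\}\big].$$
The constants do not depend on $\mu$.

The first theorem takes the place of the quadratic model in [6].

**Theorem 4:** Let $t\ge1/J$ and $w=(t^2/J)^{1/3}$. Let $M(t)$ be the least number of cubes of side $w$ that cover $\{x\in S:\operatorname{gap}(x)\le t\}$. Then
$$\mathbb E_{\rm reg}M(t)\le CL^{5n}.$$

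**Proof:** Put
$$\rho=\Lambda L^3w,\qquad \lambda=\sqrt{J\rho/L},\qquad b=\beta/L.$$
Large constants $\Lambda,K$ and a small constant $\beta$ are chosen below. The constants $C_1,C_2,C_3\ge1$ will not depend on them. Since $w\ge1/J$,
$$\lambda\ge\sqrt\Lambda\,L,\qquad t\le\lambda\rho\le J\rho^2,\qquad \ell\le J\rho.$$
If $K\rho>b$, then $w\ge c/L^4$, and $O(L^{4n})$ cubes cover $S$. So assume $K\rho\le b$.

Divide $S$ into cells of diameter between $\rho/2$ and $\rho$. There are $O(J^n)$ of them, and each is covered by $O(L^{3n})$ cubes of side $w$. Let $E_R$ be the event that the instance is regular and $R$ contains a point of gap at most $t$. It suffices to prove
$$\sum_R\Pr(E_R)\le CL^{2n}.\tag{3}$$

Fix a set $\mathcal G\subset S$ of $J^{O(1)}$ points such that each point of each cell is within $J^{-3}$ of a point of $\mathcal G$ in that cell. On $E_R$ there is an $x\in R\cap\mathcal G$ with $\operatorname{gap}(x)\le2\lambda\rho\le J/A$.

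*a) Few users have a switch near $R$.* Let $r(\theta)$ be the distance from $y_R$ to the nearest switch of the user $\theta$, or $\infty$ if it has none. On $E_R$, Lemma 11 at $x$ gives
$$|G(x)|\le C_1J\rho,\qquad \#\{j:r(\theta_j)\le u\}\le C_1Ju\quad\text{for all }u\ge\rho.\tag{4}$$
The first bound uses $h=\rho$. The count is at most $N(x,2u)$, so the second uses $h=2u/c_0$; it is trivial when this $h$ exceeds $c_0$.

Suppose that $\mu(r\le u)>2C_1u$ for some $u\ge\rho$. Then (4) and Chernoff's bound give $\Pr(E_R)\le e^{-L^3/4}$. Such cells contribute $O(1)$ to (3). We may therefore assume
$$\mu(r\le u)\le2C_1u\quad\text{for all }u\ge\rho.\tag{5}$$
In particular $\mu(r>2b)\ge1/2$.

*b) A modified sample.* Define
$$\eta(\theta)=\frac{\lambda}{J\max\{r(\theta),\rho\}}\ \text{ if }r(\theta)\le2b,\qquad \eta(\theta)=0\ \text{ otherwise}.$$
Independently for each $j$, with probability $\eta(\theta_j)$, replace $\theta_j$ by a fresh user drawn from $\mu$ conditioned on $r>2b$. The resulting users are independent. Their common distribution has density $1+\psi$ with respect to $\mu$, where
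$$\psi=-\eta+\frac{\mathbb E\eta}{\mu(r>2b)}\mathbf 1\{r>2b\}.$$
We have $|\psi|\le2\lambda/(J\rho)=2/(\lambda L)\le1/L$. Summing (5) over dyadic ranges of $r$ gives
$$\mathbb E\psi^2\le3\,\mathbb E\eta^2\le\frac{C\lambda^2}{J^2\rho}=\frac C{JL}.$$
Thus Lemma 12 applies to the modified sample.

*c) The effect of the modification.* Fix a sample in $E_R$ and its point $x$. Let $D$ be the random set of replaced indices, and let $f'$ be the new objective. Summing (4) over dyadic ranges gives $\mathbb E|D|\le C_2\lambda L$. Hence, with probability at least $3/4$,
$$|D|\le4C_2\lambda L.\tag{6}$$

Consider $y\in\mathcal G$ with $u=|y-x|\in[K\rho,b]$, and put $\alpha=\lambda/(4Ju)\le1$. A user with $c_j(x,y)>0$ has $r(\theta_j)\le2u$, so it is replaced with probability at least $2\alpha$.

A sum $Y$ of independent variables in $[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, and hence $\Pr(Y\le\mathbb EY/2-v)\le e^{-v}$. Apply this to $\sum_{j\in D}c_j(x,y)/(2Au)$ with $v=\ln(4|\mathcal G|)$. With probability at least $3/4$, all such $y$ satisfy
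$$\sum_{j\in D}c_j(x,y)\ge\alpha\sum_jc_j(x,y)-C_3Lu.\tag{7}$$

Assume (6) and (7). A fresh user has no switch on $[x,y]$, so its cost is convex there. A removed user has a switch within $3b\le1/A$ of $x$. By Definition 2(c), its term in $P(x,y)$ is at most $Au^2/2$.

Let $\Gamma$ be the sum of the subgradients at $x$ of the fresh users, minus that of the removed users. It does not depend on $y$, and $|\Gamma|\le8AC_2\lambda L$. With $\Delta=f(y)-f(x)$, we obtain
$$f'(y)-f'(x)-\Gamma\cdot(y-x)\ \ge\ \Delta+\alpha\sum_jc_j(x,y)-C_3Lu-2AC_2\lambda Lu^2.$$
By (1), (4) and Definition 2(b), if $K\ge2AC_1$ then
$$\sum_jc_j(x,y)\ge\frac{Ju^2}A-C_1J\rho u-\Delta\ge\frac{Ju^2}{2A}-\Delta.$$
Since $\Delta\ge-2\lambda\rho$, it follows that
$$\Delta+\alpha\sum_jc_j(x,y)\ge(1-\alpha)\Delta+\frac{\lambda u}{8A}\ge-2\lambda\rho+\frac{\lambda u}{8A}.$$
Therefore
$$f'(y)-f'(x)-\Gamma\cdot(y-x)\ge\lambda u\Big(\frac1{8A}-\frac2K-\frac{C_3}{\sqrt\Lambda}-2AC_2\beta\Big)\ge\frac{\lambda u}{16A},\tag{8}$$
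where the last inequality fixes $K$, $\Lambda$ and $\beta$.

*d) Counting.* Fix a $\lambda/(32A)$-net $\mathcal N$ of the ball of radius $8AC_2\lambda L$ about the origin, with $|\mathcal N|=O(L^n)$. For any function $\phi$ on $S$, call $R$ *marked* if there are $x\in R\cap\mathcal G$ and $\gamma\in\mathcal N$ such that
$$\phi(y)-\phi(x)>\gamma\cdot(y-x)\quad\text{for all }y\in\mathcal G\text{ with }K\rho\le|y-x|\le b.\tag{9}$$
By (8), $R$ is marked for $f'$ with probability at least $\Pr(E_R)/2$. Lemma 12 then gives
$$\Pr(E_R)\le C\big(\Pr(R\text{ is marked for }f)+J^{-n}\big).\tag{10}$$

Two points that satisfy (9) with the same $\gamma$ cannot be at a distance in $[K\rho,b]$, since adding their inequalities would give $0>0$. Divide $S$ into $O(L^n)$ sets of diameter at most $b$. Within one set, the points that satisfy (9) for a given $\gamma$ are less than $K\rho$ apart, so they meet $O(1)$ cells. Hence every function has $O(L^{2n})$ marked cells. Summing (10) proves (3). Q.E.D.

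Independence is essential here. Take $J=nm$ users with costs $\min\{(x_i-k/m)^2,1/16\}$, for $1\le i\le n$ and $1\le k\le m$, on $S=[-2,3]^n$. This instance is regular. Its minimum is attained in $[1/4,3/4]^n$, where $f$ has period $1/m$ in each coordinate. Thus $M(1/J)\ge cJ^n$.

The next theorem bounds the number of active cells.

**Theorem 5:** Run the algorithm of Section 2.3. On the event that the instance is regular and $F$ is admissible, with expectations restricted to that event, the following hold.

(i) The expected number of active cells of side $\delta$ is
$$\tilde O\big(\min\{\delta^{-n},(J\delta)^{n/3}\}\big).$$
The expected total number of cells examined is $\tilde O(J^{n/4})$.

(ii) At termination, $f^*\le f_{\min}+1/J$, and the expected number of active cells is $\tilde O(1)$. Either $f^*=f_{\min}$, or an active cell contains a minimizer.

(iii) Each final active cell has $s(R)\le C\ell$. In particular, if $\ell=0$, then $f$ is convex on each of them.

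**Proof:** Iterations with $\delta$ above a small constant involve $O(1)$ cells, so let $\delta$ be small. Put $e=J\delta^2+\ell\delta$.

A cell that contains a minimizer $x^*$ can be deleted only when $f^*=f_{\min}$. Otherwise the center of such a cell has been evaluated. Then (1), Definition 2(b) and Lemma 11 at $x^*$ give $f^*\le f_{\min}+Ce$.

Let $R$ be active, with center $y$, and put $T=\delta(|G(y)|+s(R))$. By admissibility,
$$\operatorname{gap}(y)\le Ce+QT.$$
Since $T\le(A+1)J\delta$, this gap is at most $J/A$. Apply Lemma 11 at $y$ with $h=K\delta$, for a constant $K\ge\sqrt n/c_0$. It gives
$$T\le\frac CK\big(\operatorname{gap}(y)+K^2e\big).$$
Choose $K$ so that $QC/K\le1/2$. Then
$$\operatorname{gap}(y)\le Ce,\qquad s(R)\le C(J\delta+\ell).\tag{11}$$

Throughout the algorithm $\delta\ge1/(2JL^2)$. Hence $t=\max\{Ce,1/J\}$ is $\tilde O(J\delta^2)$. By Theorem 4, the active centers lie in an expected $\tilde O(1)$ cubes of side $\tilde O(\delta(J\delta)^{1/3})$. There are also only $O(\delta^{-n})$ cells of side $\delta$. The two bounds meet at $\delta=J^{-1/4}$, which proves (i).

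Parts (ii) and (iii) follow by putting $\delta\le1/(JL^2)$ in these estimates, since $s(R)$ is an integer. Q.E.D.

For quadratic pieces, the time can be brought down to the same order, apart from reading the input. Time is counted in arithmetic operations on real numbers.

**Theorem 6:** Suppose that each user has at most $A$ pieces, all quadratic polynomials, and let $\ell=0$. There is a randomized algorithm that returns an exact minimizer of every regular instance with probability at least $1-1/J$. Its time is always $J^{O(1)}$, and for independent users
$$\mathbb E_{\rm reg}[\text{time}]=\tilde O(J+J^{n/4}).$$

**Proof:** With each cell store $H(R)$ and the quadratic polynomial $U_R=\sum_jq_j^{y_R}$. Whether a user has a switch in a cell is a semialgebraic question of constant size. So the data for the children of $R$ can be computed in time $O(1+s(R))$.

Begin with $S$. At side $\delta$, put $t=\sqrt J\,\delta^{3/2}$, and compute the number $V(R)$ of Lemma 13 for every current cell. Keep $R$ if $V(R)$ is finite and exceeds the least of these numbers by at most $Lt$. Divide the kept cells, and continue until $2LJ\delta<1$.

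A cell kept at the last level has $s(R)=0$, so $f=U_R$ on it. Minimize these convex quadratics over their cells, each in constant time, and return the best point.

There are $J^{O(1)}$ possible cells. On a regular instance, all the estimates of Lemma 13 therefore hold, except with probability $J^{O(1)}e^{-L^2}$. This exception has a negligible effect on the expected time. When the estimates hold, a cell that contains a minimizer is always kept, and every kept cell contains a point of gap at most $2Lt$.

By Theorem 4, applied with $\max\{2Lt,1/J\}$, the expected number of kept cells at each level is $\tilde O(1)$. Each costs $\tilde O(J+J^{n/4})$, and there are $O(L)$ levels. Q.E.D.

## 4. Location Examples

### 4.1. Concave Cost Functions

The generalized Weber problem has $f_j(x)=\varphi_j(|x-z_j|)$. Take $z_j\in[0,1]^n$, $S=[-2,3]^n$, and
$$\varphi_j(d)=\min_k\,(a_{jk}+b_{jk}d^{\,p}),\qquad p\in\{1,2\},\qquad 1\ge b_{j1}>b_{j2}>\dots\ge0.$$
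Fix $\sigma\in(0,1)$. Call such a cost *$\sigma$-separated* if

* $b_{j1}>0$;
* every nonzero slope, and every difference of two slopes, is at least $\sigma$;
* only the first piece is active for $d<\sigma$.

Limited distances [3] are an example with $p=1$. Truncated squared distances [1] are an example with $p=2$.

Each $\varphi_j$ is concave as a function of $d^2$. *Edahl's bound* [6] replaces it by its secant in $d^2$ between the least and greatest distances from $z_j$ to $R$. It then minimizes the sum of these secants over $R$.

**Theorem 7:** Let the pairs $(z_j,\varphi_j)$ be independent and identically distributed, with $\sigma$-separated costs. Use Edahl's bound in the algorithm of Section 2.3.

(i) Let $p=2$. For every distribution, the algorithm examines an expected $\tilde O(J^{n/4})$ cells. Minimizing one quadratic on each final active cell, and comparing with $f^*$, gives an exact solution. The algorithm of Theorem 6 has expected time $\tilde O(J+J^{n/4})$.

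(ii) Let $p=1$ and $n\ge2$, and let $z_j$ have density at most $1/\sigma$. The algorithm examines an expected $\tilde O(J^{n/4})$ cells. With probability at least $1-J^{-2n}$, it ends with $f^*\le f_{\min}+1/J$.

The constants depend only on $n$ and $\sigma$.

**Proof:** For $p=2$, take $\ell=0$. For $p=1$, take $\ell=L$ and assume the event of Lemma 14. Its complement contributes $O(1)$ to the expected number of cells. We verify regularity, for a large enough $A$, and admissibility. Theorems 5 and 6 then apply.

Let $W=\sum_j\varphi_j(\operatorname{diam}S)$. Some point has at least $cJ$ users within distance $\sigma/2$. The first slopes are at least $\sigma$, so $f_{\min}\le W-cJ$. A user whose chosen piece has slope zero pays $\varphi_j(\operatorname{diam}S)$, and any user pays at most a constant less than this. Hence, whenever $\operatorname{gap}(x)\le J/A$, at least $cJ$ of the pieces $q_j^x$ have slope at least $\sigma$.

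Suppose that such an $x$ were at distance at least 1 from $[0,1]^n$. Projecting it onto that cube would lower every squared distance by at least 1, and so lower $f$ by $cJ$. This is impossible for large $A$, which proves (a).

For $p=2$, $P(x,y)$ is $|y-x|^2$ times the sum of the chosen slopes, which proves (b). For $p=1$, (b) follows from Lemma 14.

A switch of user $j$ is at least $\sigma$ away from $z_j$. The pieces are smooth near it, and their gradients there differ by at least $\sigma^2$. This proves (c).

It remains to bound the error of the secants. A user in $H(R)$ has error at most $C\delta$. Any other user has error zero when $p=2$. When $p=1$, and its distances to $R$ range over $[l,u]$, its error is at most
$$\frac{(u-l)^2}{4(u+l)}\le C\min\Big\{\delta,\frac{\delta^2}{|y_R-z_j|}\Big\}.$$
By Lemma 14, these terms sum to at most $C(J\delta^2+L\delta)$. So the bound is admissible. Q.E.D.

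For truncated squared distances, no normalization is needed. The problem below is also that of finding the global mode of a kernel density estimate with the Epanechnikov kernel. We allow the floor operation.

**Corollary 8:** Let $z_1,\dots,z_J$ be independent samples from any distribution on $\mathbb R^n$, and let $a>0$. An exact minimizer of
$$f(x)=\sum_j\min\{|x-z_j|^2,a^2\}$$
over $\mathbb R^n$ can be found with probability at least $1-1/J$, in expected time $\tilde O(J+J^{n/4})$. The constants depend only on $n$.

**Proof:** Scale so that $a=1/3$, and tile $\mathbb R^n$ by cubes of side $1/3$. For a tile $Z$, let $Z^+$ be the concentric unit cube, and let $J_Z$ be the number of users in $Z^+$. Put
$$f_Z(x)=\sum_{z_j\in Z^+}\big(\min\{|x-z_j|^2,a^2\}-a^2\big).$$
Then $f_Z\ge f-Ja^2$ everywhere, with equality on $Z$. So it suffices to minimize each $f_Z$ with $J_Z>0$ and take the best result. Each $f_Z$ has a minimizer in $Z^+$.

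Given which users fall in $Z^+$, they are independent and identically distributed. Thus Theorem 7(i) applies with $\sigma=1/3$. Run the algorithm of Theorem 6 $O(L)$ times on each subproblem and keep the best point, so that each fails with probability at most $J^{-3}$. Subproblems of constant size are solved by enumeration. Since $\sum_ZJ_Z\le4^nJ$, the time and failure bounds follow. Q.E.D.

### 4.2. Uniformly Distributed Users

The exponent in the cell count of Theorem 7 cannot be lowered.

**Theorem 9:** Let the $z_j$ be independent and uniform on $[0,1]^n$, and let $\varphi_j(d)=\min\{d^2,1/16\}$. With probability tending to 1, the algorithm of Section 2.3 with Edahl's bound examines at least $c(J/L)^{n/4}$ cells.

**Proof:** The function $\mathbb Ef$ takes its least value at every point of $[1/4,3/4]^n$. Hoeffding's inequality on a fine grid gives $\sup_S|f-\mathbb Ef|\le C\sqrt{JL}$ with probability tending to 1. So every point of that cube has gap at most $C\sqrt{JL}$.

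Take a level with $K(L/J)^{1/4}\le\delta<2K(L/J)^{1/4}$, and consider the cells $R\subset[1/3,2/3]^n$. By Chernoff's bound, with probability tending to 1, each has at least $cJ\delta$ users with
$$\big||y_R-z_j|-1/4\big|\le\delta/4.$$
The distances from such a user to $R$ extend at least $\delta/2$ on each side of $|y_R-z_j|$. They therefore extend at least $\delta/4$ on each side of the kink, and the secant at $y_R$ is at least $c\delta$ below the cost. Hence, for large $K$,
$$F(R)\le f_{\min}+C\sqrt{JL}-cJ\delta^2<f_{\min}.$$
Enlarging a cell can only lower the secants. So $R$ and all its ancestors are active. There are at least $c\delta^{-n}$ such cells. Q.E.D.

### 4.3. Several Facilities

Now place $k\ge2$ facilities in $\mathbb R^m$. Put $n=km$, $S=[-2,3]^n$, and
$$f_j(x_1,\dots,x_k)=\min_i|x_i-z_j|^p.$$
For $p=2$ this is the $k$-means problem, and for $p=1$ it is the multi-source Weber problem.

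**Theorem 10:** Let the $z_j$ be independent samples from a fixed distribution on $[0,1]^m$ whose support has at least $k$ points. If $p=1$, assume also that $m\ge2$ and that the density is bounded. The constants below may depend on the distribution.

(i) The algorithm of Section 2.3 with bound (2) examines an expected $\tilde O(J^{km/4})$ cells. With probability $1-O(1/J)$, it ends with $f^*\le f_{\min}+1/J$.

(ii) If $p=2$, an exact minimizer is found with probability $1-O(1/J)$ in expected time $\tilde O(J+J^{km/4})$.

**Proof:** The least expected cost with $k$ facilities is strictly below that with $k-1$, since a facility can be added at an unoccupied point of the support. Apply Hoeffding's inequality on a fixed fine grid. Except with probability $Ce^{-cJ}$, the two sample optima then differ by at least $cJ$.

Assume this event, and for $p=1$ also the event of Lemma 14. Let $\operatorname{gap}(x)\le J/A$ with $A$ large. Removing any facility $i$ raises the cost by at least $cJ$. The increase is at most $C$ times the number of users assigned to $i$. It is also at most $CJ|x_i-x_{i'}|$ for each $i'\ne i$. So every facility serves at least $cJ$ users, and the facilities are at least $c$ apart.

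Conditions (a) and (b) now follow as in Theorem 7, one facility at a time, with the same choices of $\ell$. At a switch near $x$, the user is equidistant from two separated facilities, and hence at least $c$ from both. The two pieces are smooth there. Their gradients have norm at least $c$ and lie in different blocks of coordinates. This proves (c).

Theorems 5 and 6 now apply. The excluded events contribute $O(1)$ to the expectations. Q.E.D.

## 5. Conclusion

For regular piecewise smooth sums, independence of the users supplies a growth condition that need not be assumed of the expected objective. Up to logarithms, $J^{n/4}$ is the size of a grid with second-order error $\sqrt J$, which is the order of the sampling error. On the quadratic problems of Section 4, the exact solution therefore takes about as many cells as that grid.

The results require convex pieces and kinks whose sharpness is bounded below. They do not cover smooth concave costs such as $d^{1/2}$. The lower bound of Theorem 9 is for Edahl's algorithm, and not for all algorithms.

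## I. Lemmas

**Lemma 11:** Put $c_0=1/(16A^2\sqrt n)$. In a regular instance, if $\operatorname{gap}(x)\le J/A$ and $0<h\le c_0$, then
$$h\big(|G(x)|+N(x,c_0h)\big)\le C\big(\operatorname{gap}(x)+Jh^2+\ell h\big).$$

**Proof:** If $G(x)\ne0$, take $y=x-hG(x)/|G(x)|$ in (1). This gives
$$h|G(x)|\le\operatorname{gap}(x)+AJh^2+A\ell h.$$

Now let user $j$ have a nearest switch $z$ with $|z-x|\le c_0h$. Both $q_j^x$ and another piece $q'$ are active at $z$. Put $\phi=q_j^x-q'$. Then $\phi(z)=0$, $1/A\le|\nabla\phi(z)|\le2A$, and $\nabla\phi$ is $2A$-Lipschitz on $B$.

One of the $2n$ points $y=x\pm he_i$ has $\nabla\phi(z)\cdot(y-x)\ge h/(A\sqrt n)$. At that point,
$$c_j(x,y)\ge\phi(y)\ge\frac h{A\sqrt n}-2Ac_0h-4Ah^2\ge\frac h{2A\sqrt n}.$$
Sum (1) over the $2n$ points. The linear terms cancel and all $c_j$ are nonnegative, so
$$\frac{h\,N(x,c_0h)}{2A\sqrt n}\le2n\big(\operatorname{gap}(x)+AJh^2+A\ell h\big).$$
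Q.E.D.

**Lemma 12:** Let the probability measure $\mu'$ have density $1+\psi$ with respect to $\mu$, where $|\psi|\le1/L$ and $\mathbb E_\mu\psi^2\le C/(JL)$. Then every event $E$ satisfies
$$\mu'^{\,J}(E)\le C'\big(\mu^J(E)+J^{-n}\big),$$
where $C'$ depends only on $C$ and $n$.

**Proof:** Since $\mathbb E\psi=0$ and $|L\psi|\le1$,
$$\mathbb E(1+\psi)^L\le\mathbb Ee^{L\psi}\le1+L^2\,\mathbb E\psi^2.$$
So the density $\prod_j(1+\psi(\theta_j))$ has $L$-th moment at most $e^{CL}$. With $v=\mu^J(E)+J^{-n}$, Hölder's inequality gives $\mu'^{\,J}(E)\le e^Cv^{1-1/L}$. Finally, $v^{-1/L}\le e^n$. Q.E.D.

**Lemma 13:** In the setting of Theorem 6, let a cell $R$ of side $\delta$ be given together with $H(R)$ and $U_R$. Put $t=\sqrt J\,\delta^{3/2}$. In time $\tilde O(J+J^{n/4})$, one can compute a random value $V(R)\in\mathbb R\cup\{\infty\}$ that is infinite whenever $s(R)>2LJ\delta$. On a regular instance, with probability at least $1-e^{-L^2}$:

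1) $V(R)\ge\min_Rf-Ct$;

2) if $R$ contains a minimizer, then $V(R)\le f_{\min}+Ct$.

**Proof:** Divide $R$ repeatedly, stopping at the first side $h$ with $Jh^2\le t$. The cells at that level are the *leaves*. There are $O(L)$ levels, and every side $h<\delta$ that occurs satisfies $Jh^2\ge t/4$.

If $R''$ is a child of $R'$, then
$$U_{R''}-U_{R'}=\sum_{j\in H(R')}\big(q_j^{y_{R''}}-q_j^{y_{R'}}\big).\tag{12}$$
If $R'$ has side $h$, each term has absolute value at most $Ch$ on $R'$, because both pieces are within $Ch$ of $f_j$ there. At the center $y$ of a leaf, $f(y)$ equals $U_R(y)$ plus the sum of the differences (12) along the path to that leaf.

Give each user in $H(R)$ an independent uniform label in $[0,1]$, and put
$$\pi(h)=\min\{1,L^6(h/\delta)^3\}.$$
For a subcell $R'$ of side $h$, list the users in $H(R')$ whose labels are at most $\pi(h)$. This list is obtained by filtering the parent's list. Discard $R'$, with its descendants, if the list is longer than $2LJh\,\pi(h)$. Otherwise estimate the polynomial (12) by summing over the list and dividing by $\pi(h)$.

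Add these estimates along the tree. Let $V(R)$ be the least estimate at the center of a surviving leaf, or $\infty$ if no leaf survives.

*Time.* At side $h$ there are at most $(\delta/h)^n$ subcells. Each surviving list has length at most $2L^7J\delta(h/\delta)^4$. Since $\delta/h\le\max\{1,2(J\delta)^{1/4}\}$, each level costs $\tilde O(J+J^{n/4})$.

*Discarding.* If $\pi(h)=1$, the lists and the differences are exact. Otherwise the threshold is $2L^7Jh^4/\delta^3\ge L^7/8$. Apply Chernoff's bound to all subcells. Except with probability $J^{O(1)}e^{-cL^7}$, every subcell with $s(R')\le LJh$ passes the test, and every subcell with $s(R')>4LJh$ fails it.

*Accuracy.* Fix a subcell with $s(R')\le4LJh$ and $\pi(h)<1$, and a leaf center in it. The estimate of (12) at that center is unbiased and is a sum of independent terms. Its variance is at most
$$CLJh^3/\pi(h)=Ct^2/L^5,$$
and each term is at most $Ch/\pi(h)\le Ct/L^6$ in absolute value. By Bernstein's inequality, the error exceeds $t/L$ with probability at most $2e^{-cL^3}$.

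A union bound now shows that all surviving leaf estimates have error at most $Ct$, with the required probability. This proves 1).

If a subcell of side $h$ contains a minimizer, then Lemma 11 gives $s(R')\le CJh\le LJh$; for $h$ above a constant this is trivial. So a leaf containing that minimizer survives. By (1), Definition 2(b) and Lemma 11, its center has gap at most $CJh^2\le Ct$, where $h$ is its side. This proves 2). Q.E.D.

**Lemma 14:** Let $z_1,\dots,z_J$ be independent, with a common bounded density on $[0,1]^m$, where $2\le m\le n$. For $x,y\in[-2,3]^m$, put $u=|y-x|$ and
$$p_j=|y-z_j|-|x-z_j|-g_j\cdot(y-x),$$
where $g_j$ is a subgradient of $|\cdot-z_j|$ at $x$. With probability at least $1-J^{-2n}$, the following hold for all $x$ and $y$.

1) $\displaystyle\sum_jp_j\le2\sum_j\min\Big\{u,\frac{u^2}{|x-z_j|}\Big\}\le C(Ju^2+Lu)$.

2) For fixed $\kappa>0$, the sum of $p_j$ over any $\kappa J$ or more indices is at least $cJu^2$, where $c$ depends on $\kappa$.

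**Proof:** With the stated probability, every ball of radius $r$ contains at most $C(Jr^2+L)$ of the points, and the $r$-neighborhood of every line contains at most $C(Jr+L)$. To see this, fix $J^{O(1)}$ balls and tubes such that, within the unit cube, each ball or tube of radius $r\ge1/J$ lies in one of them with radius at most $4r$. Then apply Chernoff's bound to this family.

We have $p_j\le\min\{2u,\,u^2/(2|x-z_j|)\}$. The shell about $x$ with outer radius $2^iu$ and inner radius $2^{i-1}u$ contributes at most $C(J4^iu^2+L)\,u/2^i$ to the sum in 1). The ball of radius $u$ satisfies the same bound with $i=0$. Summing over $2^iu\le C$ proves 1).

For 2), choose a constant $r$ so small that at most $\kappa J/2$ points lie within $r$ of the line through $x$ and $y$. For every other point, the second derivative of the distance along $[x,y]$ is at least $cr^2$. Hence $p_j\ge cr^2u^2$ for those points, and $p_j\ge0$ for the rest. Q.E.D.
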